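# Anomaly Detection in Extreme Regions: Matching Dyadic Pavings of the Sphere with Fewer Extremes than Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomalies among multivariate extremes can be detected by learning a minimum volume set (MV-set) for the directions of the largest observations. When the cells paving the sphere may adapt their shape, existing guarantees require the number $N$ of extremes to exceed the number $d$ of features. We show that this is unnecessary. Given $N$ independent directions with an arbitrary common law, we construct a region whose volume is, with high probability, no larger than that of the best paving by $m$ dyadic cells of depth at most $L$. Its mass falls short of the target by $O(\sqrt{m\log(dL)\log N/N})$. For large $d$ and $4\le m\le 2^L$, a shortfall of order $\min\{1,\sqrt{m\log d/N}\}$ is unavoidable in the worst case. The region is not itself a paving: methods that return polynomially many cells need $N\gtrsim d/\log d$. The result follows from a compression theorem for arbitrary finite families of densities, which replaces log-cardinality by a local measure of overlap. Up to a tail bias term, guarantees extend to regions beyond the range of the data. The marginal standardization must be known or fitted on separate data, and the algorithms do not run in polynomial time.

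## 1 Introduction

Industrial and financial monitoring systems record thousands of variables, while the extreme episodes available for training may number a few hundred. Many of these episodes are normal, and a detector has to learn which combinations of large values to expect. Multivariate *extreme value theory* (EVT) describes these combinations through the law $P$ of the *direction* of a large standardized observation, a point on the unit sphere. Thomas, Clémençon, Gramfort and Sabourin [21] proposed to flag the directions lying outside an MV-set of $P$, that is, a solution of

$$\min_{\Omega}\ \lambda(\Omega)\quad\text{subject to}\quad P(\Omega)\ge\alpha, \tag{1}$$

where $\lambda$ is the surface measure. They solve an empirical version of (1) over unions of grid cells. They observe that the method overfits as $d$ grows, restrict it to moderate dimensions, and suggest adaptive pavings as a next step.

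This paper asks how many extremes are needed to do as well as the best adaptive paving with $m$ cells. A cell has $d$ sides to choose, and single cells already form a class of VC dimension at least $d-1$. One might therefore expect the answer to grow linearly in $d$. For dyadic cells, we prove that it is of order $m\log d$ up to logarithmic factors in $m$, $\log d$ and the depth. This holds with no assumption on $P$ and no loss in volume. We also prove that no method returning a paving of polynomial size can achieve it.

The mechanism applies to any finite family of candidate sets. Suppose that a few well-chosen sample points fail to identify a candidate containing the sample. Then the sample lies where this candidate meets very different ones, which is a small part of it. The volume saved there pays for not knowing the candidate.

The standard guarantees for (1) come from uniform convergence. Their tolerance is of order $\sqrt{\log|\mathcal G|/N}$ or $\sqrt{\mathrm{VC}(\mathcal G)/N}$ for a class $\mathcal G$ [20, 21]. The bounds of [8], surveyed in [9], account for rank standardization and also depend on a VC dimension. High-dimensional EVT has addressed other targets, such as supports [14], trees [10] and tail dependence functions [6]. Gao et al. [13] leave the benchmark class for computational reasons. They compete with Euclidean balls in polynomial time, using order $d^2$ observations and losing a factor $\exp(d^{1/2+o(1)})$ in volume. Core-sets [2] describe a ball by a dimension-free number of points, at the price of a factor $(1+\varepsilon)^d$. We know of no earlier guarantee for adaptive pavings that is informative when $N\ll d$.

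Several of our tools are classical. Generalization by sample compression is presented in [12]. Schemes reconstructing a superset of the sample appear in [3], and schemes approximating a density in total variation appear in [1]. Our complexity measure is a variant of the local dimension of Le Cam and Birgé [15, 4], close to the localized entropy of [22]. Improper estimators are known to withstand misspecification under logarithmic loss in specific models [11, 17]. In particular, [11] explains why laws far from the model need not be the hardest ones. What is new here is a compression of size proportional to the local dimension that *dominates* a given density at *every* point of an arbitrary sample, without increasing its integral.

Section 2 sets out the framework. Section 3 presents the method and its guarantees, and Section 4 gives lower bounds. All proofs are in the Supplementary Material, after the references.

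## 2 Background and Preliminaries

Let $d\ge2$ and $\mathbb S_{d-1}=\{\boldsymbol\theta\in[0,1]^d:\|\boldsymbol\theta\|_\infty=1\}$. The measure $\lambda$ is the sum of the Lebesgue measures $\lambda_j$ on the faces $\{\theta^{(j)}=1\}$. We write $Pf=\int f\,dP$ and denote indicators by $\mathbb I$. The letter $C$ stands for universal constants, and $\log$ is the natural logarithm.

### 2.1 MV-sets and Anomaly Detection

Let $\mathcal B$ be a finite family of Borel subsets of the sphere with positive volume, called *cells*. Our benchmark is

$$v_m(\alpha)=\min\Big\{\sum_{i=1}^{m'}\lambda(B_i):\ m'\le m,\ B_i\in\mathcal B,\ P\Big(\bigcup_{i}B_i\Big)\ge\alpha\Big\},$$

for levels $\alpha\in(0,1]$ at which the constraint can be met. It is at most the volume of any *paving* of mass at least $\alpha$, meaning a union of $m$ or fewer cells with null intersections. As in [20, 21], we seek a region $\widehat\Omega$ whose volume is at most the benchmark and whose mass is nearly $\alpha$. We do not require $\widehat\Omega$ to be a union of cells.

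### 2.2 Multivariate Extreme Value Theory

**Standardization and directions.** Let $\boldsymbol X$ have continuous margins $F_j$ and put $V^{(j)}=1/(1-F_j(X^{(j)}))$. Write $r(\boldsymbol v)=\|\boldsymbol v\|_\infty$ and $\theta(\boldsymbol v)=\boldsymbol v/r(\boldsymbol v)$. Under regular variation, the law of $(r(\boldsymbol V)/s,\theta(\boldsymbol V))$ given $r(\boldsymbol V)>s$ converges as $s\to\infty$. The limit is the product of the unit Pareto law and a *normalized angular measure*. A probability measure on the sphere arises in this way if and only if all its coordinates have the same mean; see [18] and [8, Section 2.2].

**The extreme sample.** Following [21], fix a threshold $t=n/k$ and let $P$ be the law of $\theta(\boldsymbol V)$ given $r(\boldsymbol V)>t$. Among $n$ independent observations, the number $N$ of exceedances has mean between $k$ and $dk$. Given $N$, their directions $\boldsymbol\theta_1,\dots,\boldsymbol\theta_N$ are independent with law $P$. We condition on the value $N\ge2$ and write $\widehat P$ for the empirical law of the directions.

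**Remark 1** (UNKNOWN MARGINS). *Our upper bounds hold for every $P$. They therefore apply conditionally on any standardization fitted on separate data. The law $P$ is then that of the directions seen by the deployed detector. Ranks computed on the training sample itself are not covered.*

## 3 MV-set Estimation on the Sphere

It is convenient to work with densities, which we take to be defined and finite everywhere. Let $\mathcal Q$ be a finite family of probability densities on a measure space $(\mathcal X,\lambda)$, and let $a(q,q')=\int\sqrt{qq'}\,d\lambda$. The *affinity dimension* $D(\mathcal Q)$ is the least integer $D\ge1$ such that

$$\sum_{q'\in\mathcal Q}a(q,q')^D\le 2^D\qquad\text{for every }q\in\mathcal Q. \tag{2}$$

A cell is identified with the uniform density on it, so that

$$a(B,B')=\frac{\lambda(B\cap B')}{\sqrt{\lambda(B)\lambda(B')}}.$$

For $|\mathcal Q|\ge2$ we always have $D(\mathcal Q)\le\lceil\log_2|\mathcal Q|\rceil$. The dimension can be exponentially smaller, because members that overlap little with $q$ hardly contribute to (2).

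### 3.1 Compressed MV-sets on the Sphere

The method rests on a deterministic result. A *code* consists of $16D$ points of $\mathcal X$, with repetitions allowed, and one of $2^{9D}$ messages.

**Theorem 1.** *Let $\mathcal Q$ be a finite family of densities with affinity dimension $D$. There is a decoder, depending only on $\mathcal Q$, that maps every code to a function $h\ge0$ with $\int h\,d\lambda\le1$ and has the following property. For every $q\in\mathcal Q$ and every finite nonempty $S\subset\mathcal X$, some code with points in $S$ yields*

$$h(x)\ge q(x)\qquad\text{for all }x\in S.$$

*One of the messages always yields $h=0$.*

A code and one further point $x^*$ define a *container*, a term borrowed from [19]. It is the set $\{h\ge h(x^*)\}$ if $h(x^*)>0$, and the empty set otherwise.

Suppose that $S\subset B\in\mathcal B$. Apply Theorem 1 to the uniform density on $B$, and let $x^*$ minimize $h$ over $S$. By Markov's inequality, the resulting container $U$ satisfies

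$$S\subset U\qquad\text{and}\qquad\lambda(U)\le 1/h(x^*)\le\lambda(B). \tag{3}$$

Thus $U$ is as good as $B$ on the sample, although its description may be far too short to identify $B$.

> **Algorithm 1** Compressed angular MV-set
>
> **Inputs:** Directions $\boldsymbol\theta_1,\dots,\boldsymbol\theta_N$, cells $\mathcal B$, integer $m$, level $\alpha$, tolerance $\psi$.
>
> **Decoding:** Form all containers whose $16D+1$ points are among the directions.
>
> **Selection:** Among unions $\Omega$ of $m$ containers, minimize $\lambda(\Omega)$ subject to $1-\widehat P(\Omega)\le(\sqrt{1-\alpha}+\psi)^2$.
>
> **Output:** A minimizer $\widehat\Omega$, or the whole sphere if no union is feasible.

### 3.2 Main Result

The tolerance needed by Algorithm 1 does not involve the number of cells in $\mathcal B$.

**Theorem 2.** *Let $\mathcal B$ be a finite family of cells with affinity dimension $D$, and let $P$ be any law on the sphere. Fix $m\ge1$, a level $\alpha$ and $\delta\in(0,1)$, and set*

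$$\psi=\sqrt{\frac{26\,mD\log N+\log(2/\delta)}{N}}.$$

*With probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$\lambda(\widehat\Omega)\le v_m(\alpha)\qquad\text{and}\qquad 1-P(\widehat\Omega)\le\big(\sqrt{1-\alpha}+3\psi\big)^2 .$$

*In particular, $P(\widehat\Omega)\ge\alpha-6\psi$.*

**Remark 2** (SCOPE). *The proof uses no property of the sphere, so the theorem applies to MV-set learning on any measure space. For $m=1$ it replaces the term $\log|\mathcal G|$ of [20, 21] by $D(\mathcal G)\log N$. The law $P$ may have atoms or charge subfaces of the sphere, and no preliminary dimension reduction is needed.*

### 3.3 Paving the Sphere

Given a family of intervals of $[0,1]$, called *sides*, consider all sets

$$(I_1\times\dots\times I_d)\cap\mathbb S_{d-1}$$

of positive volume, where each $I_j$ is a side. Intervals are closed on the left and open on the right, except that those ending at $1$ contain $1$. The singleton $\{1\}$ is also a side. *Dyadic cells of depth $L\ge1$* use the dyadic intervals of length at least $2^{-L}$. *Grid cells of resolution $J\ge2$* use all intervals with endpoints in $J^{-1}\mathbb Z$, and include the hypercubes of [21].

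Cells need not be products. For a graph $H$ on $\{1,\dots,d\}$, the *exclusion cell*

$$B_H=\{\boldsymbol\theta\in\mathbb S_{d-1}:\ \min(\theta^{(i)},\theta^{(j)})<1/2\ \text{ for every edge }ij\text{ of }H\}$$

states that adjacent features are never large together.

**Proposition 1.** *The affinity dimension is at most*

1. *$\lceil2\log_2(3dL)\rceil$ for dyadic cells of depth $L$;*
2. *$\lceil2J\log(dJ)\rceil$ for grid cells of resolution $J$;*
3. *$\lceil4^{\Delta+3}\Delta^2\log d\rceil$ for the exclusion cells of all graphs with degrees at most $\Delta$, where $\Delta\ge1$.*

Combining the first bound with Theorem 2 gives the result announced in the introduction.

**Corollary 1.** *For dyadic cells of depth $L$ and any $P$, with probability at least $1-\delta$,*

$$\lambda(\widehat\Omega)\le v_m(\alpha)\qquad\text{and}\qquad P(\widehat\Omega)\ge\alpha-C\sqrt{\frac{m\log(dL)\log N+\log(2/\delta)}{N}}.$$

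**Computation.** Algorithm 1 is an exhaustive search, and its decoder sums over all cells. For dyadic cells, explicit containers and a linear program give quasi-polynomial running time with a larger tolerance. The resulting detector is randomized: it accepts a direction $\boldsymbol\theta$ with probability $\varphi(\boldsymbol\theta)$.

**Proposition 2.** *Consider dyadic cells of depth $L$, let $m\le N$, and put $\kappa=2+\lceil\log_2(8d)\log(2dL)\rceil$. From $2N$ independent directions with any law $P$, one can compute $\varphi:\mathbb S_{d-1}\to[0,1]$ in time polynomial in $N^\kappa$, $d$ and $L$ such that, with probability at least $1-\delta$,*

$$\int\varphi\,d\lambda\le v_m(\alpha)\qquad\text{and}\qquad P\varphi\ge\alpha-Cm\sqrt{\frac{\kappa\log N+\log(2/\delta)}{N}}.$$

### 3.4 Application to Anomaly Detection

A detector should also use the radius, and should operate beyond the range of the data [7, 21]. A *profile* $\rho:\mathbb S_{d-1}\to[1,\infty)$ defines the set $K_\rho=\{\boldsymbol v:r(\boldsymbol v)\le\rho(\theta(\boldsymbol v))\}$, of Lebesgue volume $d^{-1}\int\rho^d\,d\lambda$. At level $s\ge t$, observations outside $sK_\rho$ are flagged. The false alarm rate among extremes is

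$$\mathrm{FA}_s(\rho)=\mathbb P\{\boldsymbol V\notin sK_\rho\mid r(\boldsymbol V)>s\}.$$

For a family $\mathcal Q$ of densities and $c>0$, let $\mathcal R$ consist of the profiles

$$\rho=\Big(1+\sum_{i=1}^m c_iq_i\Big)^{1/d},\qquad q_i\in\mathcal Q,\quad c_i\ge0,\quad\sum_ic_i=c.$$

All the corresponding sets have volume $1+c/d$. When $\mathcal Q$ comes from cells, $\mathcal R$ contains every profile of that volume that is constant on each of $m$ disjoint cells and equals $1$ elsewhere.

Let $\beta_t$ be the supremum over $s\ge t$ of the total variation distance between the law of $(r(\boldsymbol V)/s,\theta(\boldsymbol V))$ given $r(\boldsymbol V)>s$ and the product of the unit Pareto law with $P$. This bias may depend on $d$. It tends to zero as $t\to\infty$ if the convergence in Section 2.2 holds in total variation.

**Theorem 3.** *Fix $m$ and $c$, and consider either of the following cases.*

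1. *$\mathcal Q$ is finite, and $\eta=\sqrt{mD(\mathcal Q)\log N/N}$.*
2. *$\mathcal Q$ consists of the uniform densities on all cells whose sides are arbitrary closed intervals of length at least $2^{-L}$, and $\eta=(L+\log N)(m/N)^{1/3}$.*

*There is a profile $\widehat\rho$, computed from the $N$ directions, such that $K_{\widehat\rho}$ has volume at most $1+c/d$ and, with probability at least $1-\delta$, for all $s\ge t$,*

$$\mathrm{FA}_s(\widehat\rho)\le\inf_{\rho\in\mathcal R}\mathrm{FA}_s(\rho)+2\beta_t+C\Big(\eta+\sqrt{\frac{\log(2/\delta)}N}\Big).$$

In the second case the endpoints are not tied to a grid, and the estimation error does not depend on $d$. This is an effect of the Pareto radius: removing a factor $e^{\varepsilon d}$ in volume multiplies the false alarm rate by only $e^{\varepsilon}$.

## 4 Lower Bounds

A *learner* is any possibly randomized map from $N$ independent directions to a Borel subset of the sphere. The following bounds use only genuine angular measures.

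**Theorem 4.** *Consider dyadic cells of depth $L$.*

1. *Let $d\ge259$ and $4\le m\le2^L$. For every $N$ there is a level $\alpha$ with the following property. For every learner, some normalized angular measure $P$ gives probability at most $1/2$ to the event*
$$\lambda(\widehat\Omega)\le v_m(\alpha)\quad\text{and}\quad P(\widehat\Omega)\ge\alpha-\frac1{64}\min\Big\{1,\sqrt{\frac{m\log(d-3)}N}\Big\}.$$
2. *Let $d\ge7$, and let a learner always return a union of at most $M$ cells. Suppose that, for every normalized angular measure $P$, it achieves $\lambda(\widehat\Omega)\le v_2(1)$ and $P(\widehat\Omega)\ge1/2$ with probability at least $1/2$. Then*
$$N\ge\frac{d-6}{256\log(8M)}.$$

In the range of the first part, and for $L\le d$, Corollary 1 is therefore optimal up to a factor of order $\sqrt{\log N}$ as a bound uniform in $\alpha$. Algorithm 1 solves the task of the second part with $N=O(\log d\,\log\log d)$ when $L\le d$. Any learner returning polynomially many cells needs $N\gtrsim d/\log d$ for the same task.

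## 5 Conclusion

The affinity dimension of a finite family of cells bounds the number of extremes needed to match its best paving. For dyadic cells, and for exclusion cells of bounded degree, this dimension is logarithmic in the number of features. For dyadic cells, reaching this sample size requires normal regions that are not small pavings. It remains open whether the rate of Corollary 1 can be attained in quasi-polynomial time, whether its factor $\log N$ can be removed, and whether it survives rank standardization on the training sample.

# Supplementary Material

## A Proof of Theorem 1

For a tuple $T=(x_1,\dots,x_p)$ and a function $g$, write $|T|=p$ and $g(T)=\prod_i g(x_i)$, with $g(\emptyset)=1$. The tuple $Tx$ is $T$ followed by $x$. The *mixture given $T$* of nonnegative functions $g_1,\dots,g_M$ is

$$\bar g_T=\frac{\sum_i g_i(T)\,g_i}{\sum_i g_i(T)},$$

with $\bar g_T=0$ if the denominator vanishes. Its integral is at most $\max_i\int g_i\,d\lambda$. The first lemma is a form of the halving argument [16].

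**Lemma 1.** *For every index $i$, set $S$ and $\Gamma>1$, there is a tuple $T$ from $S$ with $|T|\le\log M/\log\Gamma$ and $\Gamma\bar g_T\ge g_i$ on $S$.*

*Proof.* Start from the empty tuple. While some $x\in S$ satisfies $g_i(x)>\Gamma\bar g_T(x)$, append it. This multiplies the weight $g_i(T)/\sum_jg_j(T)$ by $g_i(x)/\bar g_T(x)>\Gamma$. The weight starts at $1/M$ and never exceeds $1$. ∎

To avoid zero affinities, put $b(q,q')=\max\{a(q,q'),1/|\mathcal Q|\}$. By (2),

$$\sum_{q'}b(q,q')^D\le2^D+1\le3^D. \tag{4}$$

For an integer $\ell\ge1$, call $q'$ *$\ell$-far* from $q$ if $b(q,q')\le4^{-2\ell-1}$. Define

$$W_{q,\ell}(T)=\sum_{q'\ \ell\text{-far from }q}b(q,q')^{D-|T|/2}\sqrt{q'(T)},\qquad g_{q,\ell,T}(x)=2\sqrt{q(x)}\,\frac{W_{q,\ell}(Tx)}{W_{q,\ell}(T)},$$

with $g_{q,\ell,T}=0$ if $W_{q,\ell}(T)=0$. In $\int\sqrt{q(x)}\,W_{q,\ell}(Tx)\,\lambda(dx)$, each term of $W_{q,\ell}(T)$ is multiplied by $a\,b^{-1/2}\le b^{1/2}\le2^{-2\ell-1}$. Hence, for all $q$, $\ell$ and $T$,

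$$\int g_{q,\ell,T}\,d\lambda\le4^{-\ell}. \tag{5}$$

Let $R_T(q)=\#\{q':q'(T)\ge q(T)\}$ be the likelihood rank of $q$. At most $u$ members of $\mathcal Q$ have rank at most $u$, since the rank of the least likely of them counts them all.

The next lemma is the main step. Either a few points bring $q$ to a small rank, or they produce a function of small integral that dominates $q$ on $S$.

**Lemma 2.** *Let $q>0$ on $S$ and $\ell\ge1$. At least one of the following holds:*

1. *some tuple $T$ from $S$ with $|T|<2D$ satisfies $g_{q,\ell,T}\ge q$ on $S$;*
2. *some $T\in S^{2D}$ satisfies $R_T(q)\le16^{(\ell+1)D}$.*

*Proof.* Suppose that the first statement fails, and put $Z(T)=W_{q,\ell}(T)/\sqrt{q(T)}$. For every tuple $T$ from $S$ with $|T|<2D$, there is $x\in S$ with $g_{q,\ell,T}(x)<q(x)$. For this $x$,

$$Z(Tx)=Z(T)\,\frac{g_{q,\ell,T}(x)}{2q(x)}\le\frac{Z(T)}2.$$

The identity also holds when $Z(T)=0$, as both sides then vanish. By (4), $Z(\emptyset)\le3^D$. After $2D$ steps we obtain $T\in S^{2D}$ with

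$$\sum_{q'\ \ell\text{-far from }q}\sqrt{q'(T)/q(T)}=Z(T)\le(3/4)^D<1.$$

So no $\ell$-far density has $q'(T)\ge q(T)$. By (4), the number of remaining densities is at most $(3\cdot4^{2\ell+1})^D\le16^{(\ell+1)D}$. ∎

**The decoder.** Split the $16D$ points into blocks of lengths $2D$, $2D$ and $12D$. Call the first block $T_0$, and put

$$\mathcal V_\ell=\{q'\in\mathcal Q:R_{T_0}(q')\le16^{(\ell+2)D}\},\qquad\ell\ge0.$$

Then $|\mathcal V_\ell|\le16^{(\ell+2)D}$. There are three kinds of messages.

- A message of the first kind gives a position in $\mathcal V_0$, under a fixed ordering of $\mathcal Q$. The decoder returns the density in that position, or $0$ if there is none.
- A message of the second kind selects a prefix $T_1$ of the second block with $|T_1|<2D$, and a prefix $T_2$ of the third block. Let $\bar g_\ell$ be the mixture given $T_2$ of the functions $g_{q',\ell,T_1}$, $q'\in\mathcal V_\ell$. The decoder returns $h=\sum_{\ell\ge1}2^\ell\bar g_\ell$.
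- Every other message returns $0$.

The first two kinds use $256^D+2D(12D+1)<2^{9D}$ messages. The sum defining $h$ has finitely many nonzero terms, because no pair is $\ell$-far when $\ell$ is large. By (5), $\int h\,d\lambda\le\sum_{\ell\ge1}2^{-\ell}=1$. All these operations are jointly measurable in the points of the code and the argument of $h$.

**Choice of the code.** Discard the points of $S$ at which $q$ vanishes. If none remain, take $h=0$. Otherwise choose $T_0\in S^{2D}$ *minimizing* $R_{T_0}(q)$. If $q\in\mathcal V_0$, a message of the first kind returns $q$ itself. If not, there is $\ell\ge1$ with

$$16^{(\ell+1)D}<R_{T_0}(q)\le16^{(\ell+2)D}.$$

Minimality excludes the second statement of Lemma 2. Hence there is $T_1$ from $S$ with $|T_1|<2D$ and $g_{q,\ell,T_1}\ge q$ on $S$.

Since $q\in\mathcal V_\ell$, we may apply Lemma 1 with $\Gamma=2^\ell$ to the functions $g_{q',\ell,T_1}$, $q'\in\mathcal V_\ell$. It gives a tuple $T_2$ from $S$ with $|T_2|\le4(\ell+2)D/\ell\le12D$ such that, on $S$,

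$$h\ge2^\ell\bar g_\ell\ge g_{q,\ell,T_1}\ge q.$$

Fill the unused positions of the code with arbitrary points of $S$. ∎

## B Proof of Theorem 2

We use the standard compression bound [12] in the following form.

**Lemma 3.** *Consider at most $M$ fixed pairs, each made of $\kappa$ sample indices and a message. Suppose that each pair defines a function $f:\mathbb S_{d-1}\to[0,1]$ depending only on the message and the indexed directions. Let $f_0$ be a fixed function with values in $[0,1]$. If $N\psi^2\ge\max\{\kappa,\log(2M/\delta)\}$, then with probability at least $1-\delta$,*

$$\sqrt{\widehat Pf_0}\le\sqrt{Pf_0}+\psi\qquad\text{and}\qquad\sqrt{Pf}\le\sqrt{\widehat Pf}+2\psi\quad\text{for all these }f.$$

*On the same event, $\widehat Pf_0\le Pf_0+2\psi$ and $Pf\le\widehat Pf+4\psi$.*

*Proof.* Let $Y$ be a sum of independent $[0,1]$-valued variables, with $\mathbb EY=\mu$. By the Bernstein and Chernoff inequalities, each of the events $Y>\mu+\sqrt{2\mu x}+x$ and $Y<\mu-\sqrt{2\mu x}$ has probability at most $e^{-x}$. Take $x=N\psi^2$. The first bound gives the claim for $f_0$.

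For a fixed pair, condition on the indexed directions and apply the second bound to the others. Outside an event of probability $e^{-x}$,

$$Pf\le\widehat Pf+\psi\sqrt{2Pf}+\kappa/N.$$

Thus $(\sqrt{Pf}-\psi/\sqrt2)^2\le\widehat Pf+3\psi^2/2$, which gives the claim for $f$. A union bound concludes. The last statement follows from $|y-z|\le2|\sqrt y-\sqrt z|$ on $[0,1]$. ∎

A union of $m$ containers is described by at most $17mD$ indices and $9mD$ bits. Hence $\log M\le26mD\log N$. Also $17mD\le26mD\log N$, since $N\ge2$. Lemma 3 therefore applies to the indicators of the complements of these unions.

Let $B_1,\dots,B_{m'}$ attain $v_m(\alpha)$, and let $f_0$ be the indicator of the complement of their union. Using (3), replace each $B_i$ by a container of no larger volume that contains all sample points of $B_i$. Use the empty container if there are no such points, and add empty containers to reach $m$.

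On the event of Lemma 3, the union of these containers is feasible, so $\lambda(\widehat\Omega)\le v_m(\alpha)$. On the same event,

$$\sqrt{1-P(\widehat\Omega)}\le\sqrt{1-\widehat P(\widehat\Omega)}+2\psi\le\sqrt{1-\alpha}+3\psi.$$

The additive bound follows as in Lemma 3. ∎

## C Proofs for Section 3.3

### C.1 Proof of Proposition 1

**Product cells.** For sides, put $a(I,I')=|I\cap I'|/\sqrt{|I||I'|}$, with value $0$ if either length vanishes. If $1\in I_j\cap I'_j$, then

$$\lambda_j(B\cap B')=\sqrt{\lambda_j(B)\lambda_j(B')}\ \prod_{i\ne j}a(I_i,I_i').$$

Otherwise $\lambda_j(B\cap B')=0$. Summing over $j$ and using the Cauchy–Schwarz inequality gives

$$a(B,B')\le\max_{j:\,1\in I'_j}\prod_{i\ne j}a(I_i,I'_i).$$

If $n_1$ sides contain the point $1$, it follows that

$$\sum_{B'}a(B,B')^D\le d\,n_1\Big(\max_I\sum_{I'}a(I,I')^D\Big)^{d-1}. \tag{6}$$

A dyadic interval has at most $2^u+1\le3^u$ ancestors and descendants at distance $u$, each with affinity $2^{-u/2}$. If $2^{D/2}\ge3dL$, the inner sum in (6) is at most $\sum_{u\ge0}d^{-u}=d/(d-1)$. Since $n_1=L+2$, the right-hand side of (6) is at most $e\,d(L+2)\le9d^2L^2\le2^D$.

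Two grid intervals whose symmetric difference consists of $u$ elementary intervals have affinity at most $e^{-u/(2J)}$. The inner sum is then at most $(1+e^{-D/(2J)})^J$. For $D\ge2J\log(dJ)$, the right-hand side of (6) is at most $e\,d(J+1)\le2^D$.

**Exclusion cells.** Let $u$ be the number of edges of $H'\setminus H$, and fix a face $j$. Under the uniform law on $B_H\cap\{\theta^{(j)}=1\}$, the set $Z=\{i:\theta^{(i)}\ge1/2\}$ is uniform among the independent sets of $H$ containing $j$.

For an edge $\xi\in H'\setminus H$, let $O_\xi$ consist of its endpoints and their neighbours in $H$. Then $|O_\xi|\le2\Delta+2$. If $j\notin O_\xi$, the configuration $Z\cap O_\xi=\xi$ is admissible whatever the value of $Z\setminus O_\xi$. Its conditional probability is therefore at least $\pi=4^{-\Delta-1}$.

At most $2\Delta^2$ edges $\xi$ have $j\in O_\xi$. The relation $\xi'\cap O_\xi\ne\emptyset$ is symmetric, and it holds for at most $4\Delta^2$ edges $\xi'$ of $H'$, including $\xi$. A greedy choice thus gives at least $u/(4\Delta^2)-1$ mutually unrelated edges with $j\notin O_\xi$. A point of $B_{H'}$ has none of these edges inside $Z$. Conditioning successively, and then averaging over faces, we obtain

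$$\lambda(B_H\cap B_{H'})/\lambda(B_H)\le(1-\pi)^{u/(4\Delta^2)-1}.$$

Exchanging $H$ and $H'$ and taking the geometric mean yields

$$a(B_H,B_{H'})\le\tfrac{16}{15}\exp\big(-\pi|H\triangle H'|/(8\Delta^2)\big).$$

For $D\ge16\Delta^2\pi^{-1}\log d$, the sum in (2) is at most $(16/15)^D(1+d^{-2})^{d^2/2}\le2^D$. ∎

### C.2 Proof of Proposition 2

**Explicit containers.** The dyadic sides form a tree, in which $\{1\}$ is a child of $[1-2^{-L},1]$. For a nonempty tuple or finite set $T$, let $Q_T$ be the smallest product of sides containing $T$, and let $B_T=Q_T\cap\mathbb S_{d-1}$. For products $Q\subset Q'$, let $\gamma(Q,Q')$ be the sum over coordinates of the tree distances between their sides. Define the score

$$\sigma_T(\boldsymbol\theta)=(2d)^{\gamma(Q_T,Q_{T\boldsymbol\theta})}\,\lambda(B_{T\boldsymbol\theta}).$$

We claim that $\lambda\{\sigma_T\le v\}\le v$. If this level set is contained in $B_T$, it is either empty or equal to $B_T$ with $\lambda(B_T)\le v$. Otherwise it is covered by the products $Q'\supset Q_T$ at distance $u\ge1$ that satisfy $\lambda(Q'\cap\mathbb S_{d-1})\le v(2d)^{-u}$. There are at most $d^u$ such products for each $u$, which proves the claim.

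Next, let $S$ be a finite nonempty subset of a cell $B$. We construct $T$ from $S$, with $|T|\le\kappa-1$, such that $\sigma_T\le\lambda(B_S)\le\lambda(B)$ on $S$. We use a farthest-point rule, as for core-sets [2]. Start from one point, and put

$$g=\gamma(Q_T,Q_S)\le2dL,\qquad g^*=\max_{\boldsymbol\theta\in S}\gamma(Q_T,Q_{T\boldsymbol\theta}).$$

The ancestors of a side form a chain, so each coordinate contributes at most $g^*$ to $g$. Each step up the tree at least doubles the length of a side. Comparing volumes face by face gives $\lambda(B_S)\ge2^{g-2g^*}\lambda(B_{T\boldsymbol\theta})$ for all $\boldsymbol\theta\in S$.

If $\sigma_T(\boldsymbol\theta)>\lambda(B_S)$ for some $\boldsymbol\theta\in S$, then $(2d)^{g^*}>2^{g-2g^*}$, that is, $g^*>g/\log_2(8d)$. Append a point attaining $g^*$. This replaces $g$ by $g-g^*$. After at most $\kappa-2$ such steps, either the required inequality holds or $g=0$, in which case it also holds.

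Let $\boldsymbol\theta^*$ maximize $\sigma_T$ over $S$. The container $U=\{\sigma_T\le\sigma_T(\boldsymbol\theta^*)\}$ contains $S$, and its *cost* $v_U=\sigma_T(\boldsymbol\theta^*)$ satisfies $\lambda(U)\le v_U\le\lambda(B)$. Repeating points does not change $\sigma_T$, so the first $N$ directions define at most $N^\kappa$ containers with their costs.

**The linear program.** Put $\psi'=\sqrt{(\kappa\log N+\log(2/\delta))/N}$, and let $\widehat P'$ be the empirical law of the last $N$ directions. For weights $w\ge0$ with $\sum_Uw_U\le m$, let

$$\varphi_w=\min\Big\{1,\sum_Uw_U\mathbb I_U\Big\}.$$

Minimize $\sum_Uw_Uv_U$ subject to $\widehat P'\varphi_w\ge\alpha-C_0m\psi'$, where $C_0$ is a large universal constant. With one auxiliary variable per direction, this is a linear program of the stated size. Return $\varphi_w$ for an optimal $w$, or $\varphi=1$ if the program is infeasible.

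By the argument of Section B, with probability at least $1-\delta/2$ some union of at most $m$ containers has total cost at most $v_m(\alpha)$ and mass at least $\alpha-C\sqrt m\,\psi'$.

Now condition on the first $N$ directions. The function $\varphi_w$ is a contraction applied to $m$ times a convex combination of $0$ and the $\mathbb I_U$. The finite-class, convex-hull and contraction bounds for Rademacher averages [5, Section 3] give

$$\sup_w|\widehat P'\varphi_w-P\varphi_w|\le Cm\psi'$$

with probability at least $1-\delta/2$. On both events the union above gives a feasible $w$. An optimal $w$ then satisfies $\int\varphi_w\,d\lambda\le\sum_Uw_Uv_U\le v_m(\alpha)$ and has the stated mass. ∎

## D Proof of Theorem 3

We may assume $m\le N$. In both cases we describe decoded functions $h\ge0$ with $\int h\,d\lambda\le1$, such that each $q\in\mathcal Q$ admits one satisfying

$$h\ge e^{-\varepsilon d}q\quad\text{at every sample point.} \tag{7}$$

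In the first case, Theorem 1 gives (7) with $\varepsilon=0$, using $\kappa=16D$ points and $9D$ bits.

In the second case, let $\kappa=\lceil(N/m)^{1/3}\rceil$. Round each side outwards to the grid of mesh $2^{-L}/\kappa$, and remove the point $1$ if the original side did not contain it. This multiplies the volume of a cell by at most $e^{2d/\kappa}$. There are at most $(2\kappa^24^L)^d$ rounded cells. Apply Lemma 1 to their uniform densities with $\Gamma=(2\kappa^24^L)^{d/\kappa}$. Mixtures given at most $\kappa$ sample points then satisfy (7) with

$$\varepsilon=\frac{2+\log(2\kappa^24^L)}{\kappa}.$$

Let $\widehat\rho$ minimize $\widehat P(1/\rho')$ over the profiles

$$\rho'=\Big(1+\sum_{i=1}^m\frac{c\,n_i}{m(N+1)}\,h_i\Big)^{1/d},$$

where the $h_i$ are decoded from the sample and the $n_i$ are nonnegative integers with sum at most $m(N+1)$. Each of these profiles gives a set of volume at most $1+c/d$. There are at most $(e(N+2))^m$ choices of the $n_i$. Lemma 3 therefore applies to the functions $1/\rho'$ with

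$$\psi=C\sqrt{(m\kappa\log N+\log(2/\delta))/N}.$$

Fix $\rho\in\mathcal R$ with $P(1/\rho)$ within $1/N$ of its infimum. Choose $h_i$ satisfying (7) for $q_i$, and take $n_i=\lceil mNc_i/c\rceil$. At every sample point, $\rho'\ge e^{-\varepsilon-1/N}\rho$. Since $\rho'\ge1$, this implies $1/\rho'\le1/\rho+\varepsilon+1/N$ at those points. Lemma 3 with $f_0=1/\rho$ now gives

$$P(1/\widehat\rho)\le\inf_{\rho\in\mathcal R}P(1/\rho)+6\psi+\varepsilon+2/N.$$

For every profile $\rho$ and every $s\ge t$, the definition of $\beta_t$ gives $|\mathrm{FA}_s(\rho)-P(1/\rho)|\le\beta_t$. Substituting the values of $\kappa$ and $\varepsilon$ completes the proof. ∎

## E Proof of Theorem 4

### E.1 Arbitrary learners

Let $E=[1/2,1]^{d-2}\times\mathbb S_1$, and let $\nu$ be the normalized restriction of $\lambda$ to $E$. Every coordinate has mean $3/4$ under $\nu$.

Let $p$ be the largest power of two with $4p\le m$, so that $p>m/8$. Divide the range $[1/2,1]$ of $\theta^{(1)}$ into $p$ equal intervals. For $\boldsymbol j\in\{2,\dots,d-2\}^p$, define $G_{\boldsymbol j}\subset E$ as follows. A point with $\theta^{(1)}$ in the $i$-th interval belongs to $G_{\boldsymbol j}$ in either of two cases:

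- $\theta^{(1)}$ is in the left half of that interval and $\theta^{(j_i)}<3/4$;
- $\theta^{(1)}$ is in the right half and $\theta^{(j_i)}\ge3/4$.

This set is a paving with $4p$ dyadic cells of depth $L$, and $\nu(G_{\boldsymbol j})=1/2$. Moreover, $\nu(G_{\boldsymbol j}\triangle G_{\boldsymbol j'})$ is the number of differing entries of $\boldsymbol j$ and $\boldsymbol j'$ divided by $2p$.

Put $d_0=d-3\ge2^8$ and $\varepsilon^2=\min\{1,p\log d_0/(8N)\}$. Let $P_{\boldsymbol j}$ have $\nu$-density $1+\varepsilon$ on $G_{\boldsymbol j}$ and $1-\varepsilon$ elsewhere. Its one-dimensional margins are those of $\nu$, so it is a normalized angular measure. Take $\alpha=(1+\varepsilon)/2=P_{\boldsymbol j}(G_{\boldsymbol j})$.

Say that $\Omega$ *succeeds for* $\boldsymbol j$ if $\lambda(\Omega)\le\lambda(G_{\boldsymbol j})$ and $P_{\boldsymbol j}(\Omega)\ge\alpha-\varepsilon/8$. Under $P_{\boldsymbol j}$, the event in the theorem implies success. We have

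$$P_{\boldsymbol j}(\Omega)=\nu(\Omega)+\varepsilon\big(1/2-\nu(\Omega\triangle G_{\boldsymbol j})\big).$$

Success implies $\nu(\Omega)\le1/2$, and hence $\nu(\Omega\triangle G_{\boldsymbol j})\le1/8$. Two indices for which the same set succeeds must therefore agree in at least $p/2$ entries. So a given set succeeds for a fraction at most $2^pd_0^{-p/2}\le d_0^{-3p/8}$ of the indices.

The likelihood ratio of $P_{\boldsymbol j}^{\otimes N}$ with respect to $\nu^{\otimes N}$ has second moment $(1+\varepsilon^2)^N\le d_0^{p/8}$. By the Cauchy–Schwarz inequality, the probability of success averaged over $\boldsymbol j$ is at most

$$\big(d_0^{p/8}\,d_0^{-3p/8}\big)^{1/2}=d_0^{-p/8}\le1/2.\qquad∎$$

### E.2 Learners that return cells

Draw $A\subset\{1,\dots,d-2\}$ by including each index independently with probability $1/16$. Under $P_A$, the first $d-2$ coordinates and the pair formed by the last two are independent, with the following laws.

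- The last pair equals $(1,1/4)$ or $(1/4,1)$, with equal probabilities.
- A coordinate $j\notin A$ equals $5/8$.
- A coordinate $j\in A$ equals $3/8$ or $7/8$ with probability $1/(4N)$ each, and $5/8$ otherwise.

All coordinates have mean $5/8$, so $P_A$ is a normalized angular measure.

Two cells cover the support of $P_A$. Take the side $[0,1]$ for $j\in A$, the side $\{1\}$ for the coordinate equal to $1$, and sides of length $2^{-L}$ elsewhere. Hence $v_2(1)\le2\cdot2^{-L(d-1-|A|)}$. A cell with $f$ sides equal to $[0,1]$ has volume at least $2^{-L(d-f)}$. Every cell of volume at most $v_2(1)$ therefore has $f\le|A|+2$.

Call a coordinate $j\le d-2$ *seen* if it differs from $5/8$ somewhere in the sample. Let $\mathcal E$ be the event that at most $(d-2)/4$ coordinates are seen and that every returned cell has $f\le(d-2)/4+2$. This event is determined by the sample and the learner's randomness. It occurs whenever $|A|\le(d-2)/4$ and the volume requirement is met.

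Given the sample, the events $\{j\in A\}$ remain independent. For an unseen $j$, the posterior probability of $j\in A$ is at least

$$\tfrac1{16}\big(1-\tfrac1{2N}\big)^N\ge\tfrac1{32}.$$

Under the predictive law of a new direction, the first $d-2$ coordinates are thus independent. An unseen coordinate takes each of the values $3/8$ and $5/8$ with probability at least $1/(128N)$. The only dyadic side containing both values is $[0,1]$.

On $\mathcal E$, each returned cell has at least $(d-6)/2$ unseen coordinates whose side is not $[0,1]$. Consequently,

$$\mathbb E\big[P_A(\widehat\Omega)\,\mathbb I\{\mathcal E\}\big]\le M\exp\Big(-\frac{d-6}{256N}\Big).$$

By Markov's inequality, $\mathbb P\{|A|>(d-2)/4\}\le1/4$. A second application bounds the learner's average probability of success by

$$\frac14+2M\exp\Big(-\frac{d-6}{256N}\Big).$$

This can reach $1/2$ only if $N\ge(d-6)/(256\log(8M))$. ∎
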